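\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
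\newcommand{\bzero}{\mathbf{0}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\loo}{\mathrm{LOO}}

\title{\textbf{Optimal Private Data Attribution:\\ All Influence Scores for the Price of One}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately each of $n$ data contributors can be told the influence of their record on a trained model, under joint differential privacy. For smooth and strongly-convex learning, we release all $n$ influence scores with error $\Ocal(\sqrt{\log(1/\delta)}/\epsilon n)$ in any dimension. This is optimal, and is what the Gaussian mechanism pays for a single score. Isotropic noise loses a factor of $\sqrt n$, and we prove that any method based on publishing a private model has trivial error once the dimension exceeds $(\epsilon n)^2$. The algorithm trains two models and computes no Hessians. It takes the penalty method from private bilevel optimization, and uses the per-record gradient differences to shape the covariance of the noise. More generally, for a semivalue that puts weight $\pi_k$ on coalitions of size $k$, we show that the dimension-free minimax error is
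\[
\Theta\Big(\frac{\sqrt{\log(1/\delta)}}{\epsilon}\sum_{k\geq1}\pi_k\Big(\frac{1}{kn}+\frac{1}{k^2\sqrt n}\Big)\Big)
\]
when $\delta\leq n^{-4}$ and $n\geq\log^2(2/\delta)/\epsilon^2$. As an application, influence scores can be computed against a private validation set at the same rate.
\end{abstract}

\section{Introduction}

Data attribution assigns to each training record a number that measures its effect on a learned model. Given a dataset $S=(\xi_1,\dots,\xi_n)\in\Xi^n$, a training loss $g$ and a validation loss $f$, the utility of a nonempty coalition $A\subseteq[n]$ is
\[
U(A):=-f(\by_A)~,\qquad \by_A:=\arg\min_{\by\in\reals^d}\frac1{|A|}\sum_{i\in A}g(\by;\xi_i)~.
\]
The leave-one-out value of record $i$ is $\phi_i^{\loo}:=U([n])-U([n]\setminus\{i\})$. To first order it equals $s_i/n$, where
\begin{equation}\label{eq:inf}
s_i:=\nabla f(\by^*)^\top\Big[\frac1n\sum_{j=1}^n\nabla^2g(\by^*;\xi_j)\Big]^{-1}\nabla g(\by^*;\xi_i)~,\qquad \by^*:=\by_{[n]}~,
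\end{equation}
is the \emph{influence score} \citep{hampel,koh}. More generally, a \emph{semivalue} \citep{dubey} averages marginal contributions according to a distribution $\pi$ over coalition sizes:
\begin{equation}\label{eq:semi}
\phi_i:=\sum_{k=1}^{n-1}\pi_k\mathop{\E}_{A\subseteq[n]\setminus\{i\},\,|A|=k}\big[U(A\cup\{i\})-U(A)\big]~.
\end{equation}
This family includes leave-one-out, Data Banzhaf \citep{banzhaf}, Beta Shapley \citep{beta} and Data Shapley \citep{ghorbani,jia}.\footnote{We omit the term $k=0$. It depends on no record other than $\xi_i$, so it can be added to the $i$'th output without affecting privacy or error.} Such scores are used to debug datasets, and to decide how contributors should be paid.

In this work, we study how to give every contributor their score without exposing the others. A score depends on the entire dataset, and recipients may pool what they receive. The notion that captures this threat is joint differential privacy (JDP) \citep{kearns}, under which the outputs sent to everyone except $j$ must together be differentially private (DP) with respect to $\xi_j$. The question of whether data can be valued privately was raised by \citet{distributional}. A recent systematization by \citet{fu} regards it as unresolved which valuations admit meaningful privacy, and identifies the inverse Hessian in (\ref{eq:inf}) as the obstacle for influence scores.

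Existing techniques offer two routes. The first is to add independent noise to the scores. Each record affects all $n-1$ other scores, so this costs a factor of $\sqrt n$ over releasing one of them. The second is to train private models and compute the scores from these. This avoids composition, but the noise in a $d$-dimensional model biases the scores by an amount that grows with $d$.

We show that both costs can be avoided at once. Our starting point is an observation of \citet{kornowski} in private bilevel optimization. The minimizers of $g$ and of the penalized objective $f+\lambda g$ are $\Ocal(1/\lambda)$ apart, so the difference between a record's gradients at these two points stays bounded after multiplication by $\lambda$. In that work, this bounds the sensitivity of a hypergradient. Here, the same differences reveal the directions in which the vector of scores can move when a record changes, and we add noise along those directions.

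\subsection{Our contributions}

We consider smooth strongly-convex training losses, and smooth, possibly nonconvex, validation losses. Write $L:=\log(2/\delta)$, and suppose $n\geq L^2/\epsilon^2$. The lower bounds also assume $\delta\leq n^{-4}$.

\begin{itemize}[leftmargin=*]
\item \textbf{Influence and leave-one-out values (Theorem~\ref{thm:main}):} We give an $(\epsilon,\delta)$-JDP algorithm that estimates every $s_i$ and every $n\phi_i^\loo$ with error $\Ocal(\sqrt L/\epsilon n)$, regardless of $d$. It uses $\Ocal(n\log n)$ per-record gradients.

\item \textbf{All semivalues (Theorem~\ref{thm:semi}):} Let $M_r:=\sum_{k\geq1}\pi_k/k^r$, so that the values (\ref{eq:semi}) have size $\Ocal(M_1)$. Given one more bounded derivative, we estimate them in polynomial time with error
\begin{equation}\label{eq:rate}
\Ocal\bigg(\frac{\sqrt L}{\epsilon}\Big(\frac{M_1}{n}+\frac{M_2}{\sqrt n}\Big)\bigg)~.
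\end{equation}

\item \textbf{Matching lower bound (Theorem~\ref{thm:lower}):} For every $\pi$, the rate (\ref{eq:rate}) is optimal up to a constant. In particular, the best relative error $\sqrt L/\epsilon n$ is attainable with coalitions of size $k$ exactly when $k\gtrsim\sqrt n$ (see Table~\ref{tab}).

\item \textbf{Private models do not suffice (Theorem~\ref{thm:bill}):} Suppose that contributors compute their leave-one-out values from their own record and an arbitrary DP message. For $d\geq\epsilon n$, the optimal error is then $\frac1n\min\{1,d/(\epsilon n)^2\}$, up to a factor of $\Ocal(L)$. For $d\geq(\epsilon n)^2$, this is the error of reporting zero.

\item \textbf{Application to private validation data (Section~\ref{sec:app}):} Our first algorithm also protects a validation set of size at least $n$, with no change in the rate.
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
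\begin{tabular}{lccc}
\hline
Value & Size of values & Isotropic noise & Optimal error\\
\hline
Leave-one-out, Banzhaf & $1/n$ & $n^{-3/2}$ & $n^{-2}$\\
Coalitions of size $k$ & $1/k$ & $\frac1{k\sqrt n}$ & $\frac1{kn}+\frac1{k^2\sqrt n}$\\
Shapley & $\log(n)/n$ & $n^{-3/2}\log n$ & $n^{-3/2}$\\
\hline
\end{tabular}
\caption{Errors in units of $\sqrt L/\epsilon$. The gain over the isotropic Gaussian mechanism is $\sqrt n$ for large coalitions. It is only logarithmic for the Shapley value, whose error comes from the smallest coalitions.}
\label{tab}
\end{table}

\subsection{Related work}

\citet{watson} privately release one Shapley value of a stable learner, using subsampling and Laplace noise. \citet{tknn} obtain JDP for the Shapley values of a threshold nearest-neighbor rule, which depend on three counts per validation point; \citet{local} treats valuation for such rules in the local model. \citet{fu} survey the obstacles to privatizing other scores, with an emphasis on deep models, which our assumptions do not cover. We are not aware of earlier published minimax rates for private influence scores or for general semivalues of empirical risk minimizers.

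The penalty method for bilevel optimization was analyzed by \citet{kwon} and \citet{chen}, and made private by \citet{kornowski}, who solves both inner problems privately. \citet{lowy} keep the inner solution hidden and bound the sensitivity of the Hessian-based hypergradient, which removes the dependence on the inner dimension. We hide the inner solutions too. Both works perturb the hypergradient isotropically, which for $n$ scores is the first route described above. Outside of privacy, computing derivatives from a slightly perturbed minimizer underlies equilibrium propagation \citep{scellier}, and \citet{ko} estimate influence by training on the test point and measuring the change in the training losses.

For linear queries, correlated noise with a fixed covariance is the basis of factorization mechanisms \citep{li,edmonds}. Our factorization depends on the data, so it must be hidden as well. Gaussians with a stable data-dependent covariance were used for mean and covariance estimation by \citet{brown} and \citet{alabi}, and \citet{asi} study the release of a single functional of an M-estimator.

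Theorem~\ref{thm:lower} is a reduction to known fingerprinting bounds \citep{buv,su,bsu}. Theorem~\ref{thm:bill} concerns the billboard model of \citet{hsu}, which \citet{aliakbarpour} separated from JDP in multitask learning. Its proof combines the score attack of \citet{cai} with the bump constructions used for smooth functional estimation \citep{kz}.

\section{Preliminaries}

\paragraph{Notation and terminology.}
We write $\norm\cdot$ for the Euclidean norm and the induced operator norms, and $\norm\cdot_F$ for the Frobenius norm. We abbreviate $g_i:=g(\cdot\,;\xi_i)$. For a finitely supported signed measure $P$ on $\Xi$, let $g_P:=\sum_\xi P(\xi)g(\cdot\,;\xi)$ and $\norm P_1:=\sum_\xi|P(\xi)|$. The empirical distribution of the records in $A$ is $P_A$. The \emph{error} of an estimate $\hat\phi$ of $\phi$ is
\[
\sup_S\max_{i\in[n]}\big(\E(\hat\phi_i-\phi_i)^2\big)^{1/2}~.
\]
The symbols $\Ocal,\lesssim,\asymp$ hide factors that depend only on the parameters $\ell,\mu$ introduced below. They never hide a dependence on $d$ or $\pi$.

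\paragraph{Differential privacy.}
Two distributions are \emph{$(\epsilon,\delta)$-close} if the probability of any event under either is at most $e^\epsilon$ times its probability under the other, plus $\delta$. A mechanism is $(\epsilon,\delta)$-DP if replacing one record yields $(\epsilon,\delta)$-close outputs \citep{dwork}. A mechanism with outputs $(\hat\phi_1,\dots,\hat\phi_n)$ is $(\epsilon,\delta)$-JDP if, for every $j$, replacing $\xi_j$ yields $(\epsilon,\delta)$-close distributions of $(\hat\phi_i)_{i\neq j}$. A \emph{billboard} mechanism publishes a DP message, and computes $\hat\phi_i$ from the message, the pair $(i,\xi_i)$ and independent randomness. Billboard mechanisms are JDP.

\subsection{Setting}

\begin{assumption}\label{ass:1}
The following hold:
\begin{enumerate}[label=\roman*.]
\item Every $g(\cdot\,;\xi)$ is $\mu$-strongly-convex and $C^3$, and its second and third derivatives have norm at most $\ell$;
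\item $f$ is $C^2$, and $\norm{\nabla^2f}\leq\ell$;
\item $\norm{\nabla f(\bzero)}\leq\ell$, and $\norm{\nabla g(\bzero;\xi)}\leq\ell$ for all $\xi$.
\end{enumerate}
\end{assumption}

This is the order of smoothness usually assumed in bilevel optimization. For general semivalues we need one more derivative.

\begin{assumption}\label{ass:2}
Every $g(\cdot\,;\xi)$ is $C^4$ and $f$ is $C^3$, with $\norm{\nabla^4g}\leq\ell$ and $\norm{\nabla^3f}\leq\ell$.
\end{assumption}

Both assumptions hold for $\ell_2$-regularized linear and logistic regression on bounded data. Until Section~\ref{sec:app}, $f$ is public. Throughout the paper, $M_1>0$, $n$ exceeds a constant depending on $\ell,\mu$, and
\begin{equation}\label{eq:regime}
0<\epsilon\leq1~,\qquad 0<\delta\leq1/2~,\qquad L:=\log(2/\delta)~,\qquad n\geq L^2/\epsilon^2~.
\end{equation}

\section{Warm up: Scores leak, but along few directions}

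The following example shows why noise is needed, and suggests where to put it.

\begin{example}
Let $d=1$, $g(y;\xi)=\frac12(y-\xi)^2$ for $\xi\in[-1,1]$, and $f(y)=\frac12y^2$. Then $y^*$ is the mean of the data, and $s_i=y^*(y^*-\xi_i)$. Two contributors who hold $-1$ and $1$ learn the exact mean by subtracting their scores. Ordinary DP for the entire vector is too much to ask, since $\xi_i$ can change $s_i$ by a constant.

Now replace $\xi_j$, moving the mean by $u=\Ocal(1/n)$. The other scores change by
\[
u\cdot(2y^*-\xi_i)_{i\neq j}+u^2\cdot(1,\dots,1)~.
\]
This vector can have norm of order $1/\sqrt n$, so the isotropic Gaussian mechanism adds noise of order $1/\epsilon\sqrt n$ to each score. However, the leading term lies on a line, and a single Gaussian of scale $1/\epsilon n$ multiplying the vector $(2y^*-\xi_i)_{i}$ suffices to cover it.
\end{example}

The difficulty is that this line depends on $y^*$, so the direction of the noise discloses the mean. We will add a much smaller isotropic term, which hides the rotation of the line together with the $u^2$ remainder.

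\section{Algorithm for private influence scores}

Our method is Algorithm~\ref{alg:main}, for which we prove the following.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:1}, there are $\sigma\asymp\sqrt L/\epsilon n$ and $\tau\asymp\sigma L/\epsilon\sqrt n$ for which Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-JDP. For each $i$, both $\hat s_i-s_i$ and $\hat s_i-n\phi_i^\loo$ are Gaussian, with mean $\Ocal(1/n)$ and standard deviation
\[
\Ocal\Big(\frac{\sqrt L}{\epsilon n}\Big)~.
\]
The algorithm makes $\Ocal(n\log n)$ value and gradient queries to the functions $g_i$ and $f$.
\end{theorem}

\begin{algorithm}[ht]
\caption{JDP Influence}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} Dataset $S$, noise levels $\sigma,\tau>0$. Set $\lambda=n$ and $g_S=\frac1n\sum_ig_i$.
\State Run gradient descent from $\bzero$ to find, up to distance $n^{-2}$, \Comment{Never released}
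\[
\hat\by\approx\arg\min_\by g_S(\by)~,\qquad\hat\by^\lambda\approx\arg\min_\by\,[f(\by)+\lambda g_S(\by)]
\]
\State Draw $\zeta_1,\zeta_2\sim\Ncal(\bzero,\sigma^2I_d)$ and $\nu\sim\Ncal(\bzero,\tau^2I_n)$ independently.
\For{$i=1,\dots,n$}
\State $\hat s_i=\lambda\big(g_i(\hat\by)-g_i(\hat\by^\lambda)\big)+\lambda\inner{\nabla g_i(\hat\by)-\nabla g_i(\hat\by^\lambda),\zeta_1}-\inner{\nabla g_i(\hat\by^\lambda),\zeta_2}+\nu_i$
\EndFor
\State \textbf{Output:} $\hat s_i$ to contributor $i$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
By a union bound, with probability at least $1-\gamma$ all $n$ scores are accurate to within $\Ocal(\sqrt{L\log(n/\gamma)}/\epsilon n)$.
\end{remark}

\subsection{Analysis overview}

We describe the main steps here, and prove them in Section~\ref{sec:proofs}. For a finitely supported distribution $P$ on $\Xi$, let $\by(P):=\arg\min g_P$ and $\by^\lambda(P):=\arg\min(f+\lambda g_P)$. Define
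\begin{align*}
\bw(P)&:=-[\nabla^2g_P(\by(P))]^{-1}\nabla f(\by(P))~,&q_i(\by,\bw)&:=-\inner{\bw,\nabla g_i(\by)}~,\\
\bw^\lambda(P)&:=\lambda(\by^\lambda(P)-\by(P))~,&q_i^\lambda(\by,\bw)&:=\lambda\big(g_i(\by)-g_i(\by+\bw/\lambda)\big)~,
\end{align*}
and call $\bz(P):=(\by(P),\bw(P))$ and $\bz^\lambda(P):=(\by(P),\bw^\lambda(P))$ the exact and penalized \emph{states}. Then $s_i=q_i(\bz(P_{[n]}))$, where the function $q_i$ depends on the dataset only through $\xi_i$.

The first step extends the $\lambda$-independent Lipschitz bound of \citet{kornowski} by one derivative.

\begin{lemma}\label{lem:pen}
Under Assumption~\ref{ass:1}, the following hold uniformly over $\lambda\geq\max\{1,2\ell/\mu\}$:
\begin{enumerate}[label=(\roman*)]
\item $\bz(P)$ and $\bz^\lambda(P)$ have norm $\Ocal(1)$, and differ by $\Ocal(1/\lambda)$.
\item Both states are $\Ocal(1)$-Lipschitz in $P$ with respect to $\norm\cdot_1$.
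\item On any ball of radius $\Ocal(1)$ around the origin, $q_i$ and $q_i^\lambda$ have values, gradients and Hessians of norm $\Ocal(1)$, and $|q_i^\lambda-q_i|+\norm{\nabla q_i^\lambda-\nabla q_i}=\Ocal(1/\lambda)$.
\end{enumerate}
\end{lemma}

The scores are therefore smooth functions of a common state of sensitivity $\Ocal(1/n)$. If we perturbed the state by a Gaussian $\zeta$, the score would become $q_i^\lambda(\bz)+\inner{\nabla q_i^\lambda(\bz),\zeta}+\Ocal(\norm\zeta^2)$. The linear term is dimension-free, while the remainder is of order $d\sigma^2$. Algorithm~\ref{alg:main} keeps only the linear term. The result is no longer a post-processing of a private state, so its privacy needs a separate argument.

\begin{proposition}\label{prop:lin}
Let $h_1,\dots,h_p$ have $\beta$-Lipschitz gradients on a convex set $\mathcal Z$, and define
\[
\mathcal M(\bz):=\big(h_i(\bz)+\inner{\nabla h_i(\bz),\zeta}+\nu_i\big)_{i=1}^p~,\qquad\zeta\sim\Ncal(\bzero,\sigma^2I)~,\quad\nu\sim\Ncal(\bzero,\tau^2I_p)~,
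\]
with $\zeta,\nu$ independent. Suppose $\sigma\geq16\Delta\sqrt L/\epsilon$ and $\tau\geq30\sigma\beta\Delta\sqrt p\,L/\epsilon$. Then $\mathcal M(\bz)$ and $\mathcal M(\bz')$ are $(\epsilon,\delta)$-close for all $\bz,\bz'\in\mathcal Z$ with $\norm{\bz-\bz'}\leq\Delta$.
\end{proposition}

The composition factor $\sqrt p$ now multiplies $\sigma\Delta$, which is \emph{quadratic} in the sensitivity. For $p\leq n$ and $\Delta=\Ocal(1/n)$, condition (\ref{eq:regime}) allows $\tau\lesssim\sigma$.

Finally, the following identity relates scores to marginal contributions. We write $D_i(A):=U(A\cup\{i\})-U(A)$.

\begin{lemma}\label{lem:path}
Let $|A|=k\geq1$, $i\notin A$ and $P_t:=(1-t)P_A+tP_{\{i\}}$. Under Assumption~\ref{ass:1},
\[
D_i(A)=\int_0^{1/(k+1)}q_i(\bz(P_t))\frac{dt}{1-t}=\frac{q_i(\bz(P_A))}{k}+\Ocal(k^{-2})~.
\]
\end{lemma}

\section{Generalizing from influence to semivalues}

For semivalues that concentrate on large coalitions, no new algorithm is needed.

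\begin{proposition}\label{prop:approx}
Under Assumptions~\ref{ass:1} and \ref{ass:2}, every semivalue satisfies $\phi_i=M_1s_i+\Ocal(M_2)$.
\end{proposition}

The Banzhaf value has $M_1\asymp1/n$ and $M_2\asymp1/n^2$, so $M_1\hat s_i$ estimates it with error $\Ocal(\sqrt L/\epsilon n^2)$, again from two trained models. For smaller coalitions the bias $M_2$ is too large. We then perturb the values themselves, and use the penalty method only to construct the noise.

Call $B$ a \emph{reference coalition} if it is sampled by drawing $k\in[n-1]$ with probability $\pi_k/(kM_1)$, and then a uniform $k$-subset of $[n]$. With $\lambda=n$, let $J(B)\in\reals^{n\times2d}$ have rows
\[
J_i(B):=\nabla q_i^\lambda(\bz^\lambda(P_B))=\Big(\lambda\big(\nabla g_i(\by(P_B))-\nabla g_i(\by^\lambda(P_B))\big),~-\nabla g_i(\by^\lambda(P_B))\Big)~.
\]

\begin{algorithm}[ht]
\caption{JDP Semivalue}\label{alg:semi}
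\begin{algorithmic}[1]
\State \textbf{Input:} Dataset $S$, weights $\pi$, noise levels $\sigma,\tau>0$.
\State Compute $\phi$ as in (\ref{eq:semi}), and $K=\E[J(B)J(B)^\top]$ for a reference coalition $B$.
\State Draw $\hat\phi\sim\Ncal(\phi,\,\sigma^2K+\tau^2I_n)$.
\State \textbf{Output:} $\hat\phi_i$ to contributor $i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:semi}
Suppose Assumptions~\ref{ass:1} and \ref{ass:2} hold. For a sufficiently large $C=C(\ell,\mu)$, set
\[
\sigma=\frac{CM_1\sqrt L}{\epsilon n}~,\qquad\tau=\sigma\Big(\frac{\sqrt nM_2}{M_1}+\frac{CL}{\epsilon\sqrt n}\Big)~.
\]
Then Algorithm~\ref{alg:semi} is $(\epsilon,\delta)$-JDP, and has error
\[
\Ocal\bigg(\frac{\sqrt L}{\epsilon}\Big(\frac{M_1}{n}+\frac{M_2}{\sqrt n}\Big)\bigg)~.
\]
A Monte Carlo version has the same guarantees, and uses $\mathrm{poly}(n)$ value and gradient queries and $\mathrm{poly}(n,d)$ arithmetic operations.
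\end{theorem}

To see where the rate comes from, note that record $j$ belongs to a random $k$-coalition with probability about $k/n$. When it does, replacing it changes $D_i$ by a term of order $k^{-2}$ that factors through $J$, plus a remainder of order $k^{-3}$. Only the remainder pays the composition factor $\sqrt n$.

\section{Lower bounds}

Both terms in Theorem~\ref{thm:semi} are necessary, already for quadratic losses.

\begin{theorem}\label{thm:lower}
Let $\delta\leq n^{-4}$. For every $\pi$, there are a dimension $d$ and quadratic losses satisfying Assumptions~\ref{ass:1} and \ref{ass:2} with $\mu=1,\,\ell=3$, for which every $(\epsilon,\delta)$-JDP mechanism has, on some dataset,
\[
\frac1n\sum_{i=1}^n\E|\hat\phi_i-\phi_i|\gtrsim\frac{\sqrt L}{\epsilon}\Big(\frac{M_1}{n}+\frac{M_2}{\sqrt n}\Big)~.
\]
\end{theorem}

\begin{remark}[Dimension]\label{rem:dim}
The first term, which is the dominant one for leave-one-out and Banzhaf values, is attained with $d\leq n/4$. Our instance for the second term has exponential dimension. The bound $\Omega(M_2/\sqrt n)$ on the error, without the factor $\sqrt L/\epsilon$, already holds for $d\leq2n$.
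\end{remark}

Since $s_i=n\phi_i^\loo+\Ocal(1/n)$ and here $L\geq4\log n$, Theorem~\ref{thm:main} is optimal for influence scores too. Our next result shows that the dimension dependence of methods based on private models cannot be removed by a better private training algorithm.

\begin{theorem}\label{thm:bill}
Let $\delta\leq n^{-4}$ and $d\geq\epsilon n$. Under Assumption~\ref{ass:1}, some $(\epsilon,\delta)$-DP billboard mechanism estimates $\phi^\loo$ with error $\Ocal(\frac1n\min\{1,Ld/(\epsilon n)^2\})$. Conversely, there are losses on $\reals^d$ satisfying Assumption~\ref{ass:1} with $\mu=\frac12,\,\ell=3$, for which every such mechanism has error
\[
\Omega\Big(\frac1n\min\Big\{1,\frac{d}{(\epsilon n)^2}\Big\}\Big)~.
\]
\end{theorem}

\section{Application: private validation data}\label{sec:app}

In a data market, the validation set often belongs to the buyer, who wishes to hide it from all sellers together. Suppose $f$ is an average of $n_{\mathrm{val}}\geq n$ losses, each determined by one validation record and each satisfying the conditions on $f$ in Assumption~\ref{ass:1}. These records enter Algorithm~\ref{alg:main} only through the hidden state, and are thus covered by the same noise.

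\begin{corollary}\label{cor:val}
After increasing $\sigma,\tau$ by constant factors, Algorithm~\ref{alg:main} retains the guarantees of Theorem~\ref{thm:main}, and the entire vector $(\hat s_1,\dots,\hat s_n)$ is $(\epsilon,\delta)$-DP with respect to the validation set.
\end{corollary}

\section{Proofs}\label{sec:proofs}

Both privacy proofs use the following two lemmas. The first is a standard comparison of Gaussians, which we prove in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
Let $\Sigma,\Sigma'\succ0$, and suppose that
\[
a:=\norm{\Sigma^{-1/2}(\bv'-\bv)}\leq\frac{\epsilon}{8\sqrt L}~,\qquad b:=\norm{\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}}_F\leq\frac{\epsilon}{10L}~.
\]
Then $\Pr[\Ncal(\bv,\Sigma)\in\mathcal E]\leq e^\epsilon\Pr[\Ncal(\bv',\Sigma')\in\mathcal E]+\delta$ for every event $\mathcal E$.
\end{lemma}

\begin{lemma}\label{lem:white}
Let $J,X$ be jointly distributed bounded random matrices, and $\Sigma=\sigma^2\E[JJ^\top]+\tau^2I$. Then $\norm{\Sigma^{-1/2}}\leq1/\tau$ and $\norm{\Sigma^{-1/2}\E[JX]}_F\leq\sigma^{-1}(\E\norm X_F^2)^{1/2}$.
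\end{lemma}

\begin{proof}
The first claim is immediate. For a column $\bx$ of $X$ and a fixed unit vector $\be$, Cauchy--Schwarz gives
\[
\big(\E\inner{J^\top\Sigma^{-1/2}\be,\bx}\big)^2\leq\be^\top\Sigma^{-1/2}\E[JJ^\top]\Sigma^{-1/2}\be\cdot\E\norm\bx^2\leq\sigma^{-2}\E\norm\bx^2~.
\]
Maximize over $\be$ and sum over the columns.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pen}}

The functions $g_P$ and $g_P+f/\lambda$ are $\frac\mu2$-strongly-convex, with gradients of norm at most $2\ell$ at the origin. Their minimizers thus lie in the ball of radius $4\ell/\mu$, on which $\nabla f$ and all $\nabla g(\cdot\,;\xi)$ are $\Ocal(1)$. Replacing $P$ by $P'$ changes the gradient of either function on this ball by $\Ocal(\norm{P-P'}_1)$. By strong convexity, $\by(P)$ and $\by^\lambda(P)$ are $\Ocal(1)$-Lipschitz in $P$.

Subtracting the two optimality conditions gives $\lambda(\nabla g_P(\by^\lambda)-\nabla g_P(\by))=-\nabla f(\by^\lambda)$, that is,
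\begin{equation}\label{eq:w}
\bw^\lambda(P)=-\bar H^{-1}\nabla f(\by^\lambda)~,\qquad\bar H:=\int_0^1\nabla^2g_P\big(\by+t(\by^\lambda-\by)\big)\,dt\succeq\mu I~.
\end{equation}
Hence $\norm{\bw^\lambda}=\Ocal(1)$, so $\norm{\by^\lambda-\by}=\Ocal(1/\lambda)$ and $\norm{\bar H-\nabla^2g_P(\by)}=\Ocal(1/\lambda)$. Inversion is $\mu^{-2}$-Lipschitz on matrices $\succeq\mu I$, which gives (i).

The right side of (\ref{eq:w}) contains no factor of $\lambda$. Since the Hessians of $g(\cdot\,;\xi)$ are bounded and Lipschitz, $\bar H$ is $\Ocal(1)$-Lipschitz in $P$, and so is $\nabla f(\by^\lambda)$. This proves (ii) for $\bw^\lambda$. The same argument with $\by$ in place of $\by^\lambda$ proves it for $\bw$.

For (iii), we have
\[
q_i^\lambda=-\!\int_0^1\!\inner{\bw,\nabla g_i(\by+\tfrac t\lambda\bw)}dt~,\quad\nabla_\by q_i^\lambda=-\!\int_0^1\!\nabla^2g_i(\by+\tfrac t\lambda\bw)\bw\,dt~,\quad\nabla_\bw q_i^\lambda=-\nabla g_i(\by+\tfrac1\lambda\bw)~.
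\]
For $(\by,\bw)$ in the ball and $1/\lambda\in[0,1]$, each expression is $\Ocal(1)$-bounded and $\Ocal(1)$-Lipschitz in $(\by,\bw,1/\lambda)$. Setting $1/\lambda=0$ gives $q_i$ and its gradient. \qed

\subsection{Proof of Proposition~\ref{prop:lin}}

Let $J,J'$ be the Jacobians of $h=(h_1,\dots,h_p)$ at $\bz,\bz'$, and let $E:=J'-J$, so that $\norm E_F\leq\beta\Delta\sqrt p$. The two outputs are Gaussian, with covariances $\Sigma=\sigma^2JJ^\top+\tau^2I$ and $\Sigma'=\Sigma+\sigma^2(JE^\top+EJ^\top+EE^\top)$. Their means differ by $J(\bz'-\bz)$ plus a vector with entries at most $\beta\Delta^2/2$ in absolute value. By Lemma~\ref{lem:white},
\[
a\leq\frac\Delta\sigma+\frac{\beta\Delta^2\sqrt p}{2\tau}\leq\frac{2\Delta}\sigma\leq\frac\epsilon{8\sqrt L}~,\qquad
b\leq\frac{2\sigma\norm E_F}\tau+\frac{\sigma^2\norm E_F^2}{\tau^2}\leq3\cdot\frac{\epsilon}{30L}~.
\]
Apply Lemma~\ref{lem:gauss}, and then exchange the roles of $\bz$ and $\bz'$. \qed

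\subsection{Proof of Lemma~\ref{lem:path}}

Write $\by_t=\by(P_t)$. The optimality condition $(1-t)\nabla g_{P_A}(\by_t)+t\nabla g_i(\by_t)=\bzero$ implies $\nabla g_i(\by_t)-\nabla g_{P_A}(\by_t)=\nabla g_i(\by_t)/(1-t)$. Differentiating the same condition therefore gives
\[
\frac{d\by_t}{dt}=-\frac{[\nabla^2g_{P_t}(\by_t)]^{-1}\nabla g_i(\by_t)}{1-t}~,\qquad-\frac d{dt}f(\by_t)=\frac{q_i(\bz(P_t))}{1-t}~.
\]
Since $P_{1/(k+1)}=P_{A\cup\{i\}}$, integrating proves the first equality. The second follows from Lemma~\ref{lem:pen}, as $\norm{P_t-P_A}_1\leq2/k$ and $\int_0^{1/(k+1)}\frac{dt}{1-t}=\log(1+\frac1k)=\frac1k+\Ocal(k^{-2})$. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:val}}

Both inner objectives have condition number $\Ocal(1)$ and minimizers of norm $\Ocal(1)$, so $\Ocal(\log n)$ gradient steps reach distance $n^{-2}$. The computed state $\hat\bz:=(\hat\by,\lambda(\hat\by^\lambda-\hat\by))$ is a deterministic function of the data, and lies within $3/n$ of $\bz^\lambda(P_{[n]})$. With $\zeta=(\zeta_1,\zeta_2)$, the output is
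\[
\hat s_i=q_i^\lambda(\hat\bz)+\inner{\nabla q_i^\lambda(\hat\bz),\zeta}+\nu_i~.
\]

We first establish privacy. Replacing $\xi_j$ moves $P_{[n]}$ by at most $2/n$, and so moves $\hat\bz$ by at most some $\Delta\asymp1/n$, by Lemma~\ref{lem:pen}(ii). It does not change the functions $(q_i^\lambda)_{i\neq j}$, which are $\Ocal(1)$-smooth on a ball containing all possible states. Proposition~\ref{prop:lin} now gives JDP for the stated $\sigma,\tau$.

As for accuracy, Lemma~\ref{lem:pen} gives $q_i^\lambda(\hat\bz)=s_i+\Ocal(1/n)$. Lemma~\ref{lem:path} with $A=[n]\setminus\{i\}$, together with Lemma~\ref{lem:pen}, gives $n\phi_i^\loo=s_i+\Ocal(1/n)$. The variance of $\hat s_i$ is $\sigma^2\norm{\nabla q_i^\lambda(\hat\bz)}^2+\tau^2$, which is $\Ocal(\sigma^2)$ by (\ref{eq:regime}).

For the corollary, replacing a validation record changes $\nabla f$ by $\Ocal(1/n)$ on the ball of radius $4\ell/\mu$. This leaves $\by$ unchanged and moves $\by^\lambda$ by $\Ocal(1/\lambda n)$, so by (\ref{eq:w}) it moves $\bw^\lambda$ by $\Ocal(1/n)$. None of the functions $q_i^\lambda$ changes, and Proposition~\ref{prop:lin} applies with $p=n$. \qed

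\subsection{Proof of Proposition~\ref{prop:approx}}

Assumption~\ref{ass:2} enters our upper bounds only through the following lemma.

\begin{lemma}\label{lem:deriv}
For each finitely supported distribution $P$, there is a linear map $\alpha\mapsto\partial\bz(P)[\alpha]$ on finitely supported signed measures such that $\norm{\partial\bz(P)[\alpha]}\lesssim\norm\alpha_1$, and
\begin{gather*}
\norm{\partial\bz(P')[\alpha]-\partial\bz(P)[\alpha]}\lesssim\norm\alpha_1\norm{P'-P}_1~,\\
\bz(P')-\bz(P)=\partial\bz(P)[P'-P]+\Ocal(\norm{P'-P}_1^2)~.
\end{gather*}
\end{lemma}

\begin{proof}
The state $\bz(P)$ is the unique zero of $(\by,\bw)\mapsto(\nabla g_P(\by),\,\nabla^2g_P(\by)\bw+\nabla f(\by))$. The Jacobian of this map at $\bz(P)$ is
\[
G(P)=\begin{pmatrix}\nabla^2g_P(\by)&0\\ \nabla^3g_P(\by)[\bw]+\nabla^2f(\by)&\nabla^2g_P(\by)\end{pmatrix}~.
\]
Its diagonal blocks are $\succeq\mu I$ and its lower block is bounded, so $\norm{G(P)^{-1}}\lesssim1$. By Assumption~\ref{ass:2} and Lemma~\ref{lem:pen}, $G(P)$ is $\Ocal(1)$-Lipschitz in $P$, and hence so is its inverse. Define
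\[
\partial\bz(P)[\alpha]:=-G(P)^{-1}\big(\nabla g_\alpha(\by(P)),\,\nabla^2g_\alpha(\by(P))\bw(P)\big)~.
\]
The vector in parentheses has norm and Lipschitz constant $\Ocal(\norm\alpha_1)$, which gives the first two bounds. By the implicit function theorem, the derivative of $\bz$ along the segment from $P$ to $P'$ is $\partial\bz(\cdot)[P'-P]$. Integrating gives the third.
\end{proof}

Fix $i$, order $[n]\setminus\{i\}$ uniformly at random, and let $A_k$ consist of the first $k$ elements. Given $A_{k+1}$, the measure $P_{A_k}-P_{A_{k+1}}$ has mean zero and norm at most $2/(k+1)$. Expand $q_i\circ\bz$ around $P_{A_{k+1}}$ using Lemmas~\ref{lem:pen} and \ref{lem:deriv}. The linear term vanishes in expectation, so
\[
\E q_i(\bz(P_{A_k}))=\E q_i(\bz(P_{A_{k+1}}))+\Ocal(k^{-2})~.
\]
Telescoping, and using $q_i(\bz(P_{A_{n-1}}))=s_i+\Ocal(1/n)$, we get $\E q_i(\bz(P_{A_k}))=s_i+\Ocal(1/k)$. By Lemma~\ref{lem:path}, $\E D_i(A_k)=s_i/k+\Ocal(k^{-2})$. Summing against $\pi_k$ completes the proof. \qed

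\subsection{Proof of Theorem~\ref{thm:semi}}

Since $K_{ii}=\Ocal(1)$, the error is $\Ocal(\sigma+\tau)$, which under (\ref{eq:regime}) is the claimed bound. For privacy, let $S'$ be obtained by replacing $\xi_j$, and mark quantities computed from $S'$ with a prime. Delete coordinate $j$ from $\phi$, row $j$ from $J$, and row and column $j$ from $K$. We verify the conditions of Lemma~\ref{lem:gauss} for the means $\phi,\phi'$ and the covariances $\Sigma=\sigma^2K+\tau^2I$, $\Sigma'=\sigma^2K'+\tau^2I$. Until the end of this verification, hidden constants do not depend on $C$.

\paragraph{A coupling.}
Let $B$ be a reference coalition, and $k=|B|$. If $j\in B$ set $B_j=B$, and otherwise obtain $B_j$ by replacing a uniform element of $B$ with $j$. For $i\neq j$, set $A_i=B_j$ if $i\notin B_j$, and otherwise obtain $A_i$ by replacing $i$ with a uniform element outside $B_j$. By symmetry, given $k$, the set $B_j$ is uniform among $k$-sets containing $j$, and $A_i$ is uniform among $k$-sets containing $j$ but not $i$. Both $P_{B_j}$ and $P_{A_i}$ are within $4/k$ of $P_B$.

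\paragraph{Change in the mean.}
Let $\alpha:=P'_{\{j\}}-P_{\{j\}}$ and $\bu(B):=\partial\bz(P_B)[\alpha]$. This vector has norm $\Ocal(1)$ and does not depend on $i$. Consider the paths $P_t,P_t'$ of Lemma~\ref{lem:path} for $A=A_i$. They satisfy $P'_t-P_t=(1-t)\alpha/k$ and $\norm{P_t-P_B}_1\lesssim1/k$. Lemmas~\ref{lem:deriv} and \ref{lem:pen}, with $1/\lambda\leq1/k$, give
\[
\bz(P_t')-\bz(P_t)=\frac{\bu(B)}k+\Ocal(k^{-2})~,\qquad\nabla q_i(\bz(P_t))=J_i(B)+\Ocal(k^{-1})~.
\]
By smoothness of $q_i$, it follows that $q_i(\bz(P'_t))-q_i(\bz(P_t))=\inner{J_i(B),\bu(B)}/k+\Ocal(k^{-2})$. Integrating as in Lemma~\ref{lem:path},
\[
D_i'(A_i)-D_i(A_i)=\frac{\inner{J_i(B),\bu(B)}}{k^2}+\Ocal(k^{-3})~.
\]
A uniform $k$-subset of $[n]\setminus\{i\}$ contains $j$ with probability $k/(n-1)$, and the other subsets contribute nothing to $\phi'_i-\phi_i$. Recalling that $\Pr[|B|=k]=\pi_k/(kM_1)$, we obtain
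\[
\phi_i'-\phi_i=\sum_k\frac{\pi_kk}{n-1}\E\big[D_i'(A_i)-D_i(A_i)\,\big|\,|B|=k\big]=\frac{M_1}{n-1}\E\inner{J_i(B),\bu(B)}+\Ocal\Big(\frac{M_2}n\Big)~.
\]
By Lemma~\ref{lem:white} and $\tau\geq\sigma\sqrt nM_2/M_1$,
\begin{equation}\label{eq:a}
a\lesssim\frac{M_1}{n\sigma}+\frac{M_2}{\sqrt n\,\tau}\leq\frac{2M_1}{n\sigma}=\frac{2\epsilon}{C\sqrt L}~.
\end{equation}

\paragraph{Change in the covariance.}
Write $J=J(B)$, $E=J'(B_j)-J(B_j)$ and $F=J(B_j)-J(B)$. By Lemma~\ref{lem:pen}, the rows of $E$ and $F$ have norm $\Ocal(1/k)$, so their Frobenius norms are $\Ocal(\sqrt n/k)$. Only coalitions containing $j$ contribute to $K'-K$, and given $k$ these have probability $k/n$. Hence
\begin{align*}
K'-K&=\E\Big[\frac kn\big((J+F+E)(J+F+E)^\top-(J+F)(J+F)^\top\big)\Big]\\
&=\E\Big[\frac kn\big(JE^\top+EJ^\top\big)\Big]+\E\Big[\frac kn\big(FE^\top+EF^\top+EE^\top\big)\Big]~.
\end{align*}
To the first expectation we apply Lemma~\ref{lem:white} with $X=\frac knE^\top$, for which $\norm X_F\lesssim1/\sqrt n$. The second expectation has Frobenius norm $\Ocal(\E[1/k])=\Ocal(M_2/M_1)$. Therefore
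\begin{equation}\label{eq:b}
b\lesssim\frac{\sigma}{\tau\sqrt n}+\frac{\sigma^2}{\tau^2}\cdot\frac{M_2}{M_1}\leq\frac{2\epsilon}{CL}~.
\end{equation}
The last step uses $\tau/\sigma\geq CL/\epsilon\sqrt n$, and that $(\tau/\sigma)^2$ is at least the product $CLM_2/\epsilon M_1$ of the two summands defining $\tau/\sigma$. For large $C$, (\ref{eq:a}), (\ref{eq:b}) and Lemma~\ref{lem:gauss} prove JDP.

\paragraph{Computation.}
By Lemma~\ref{lem:path}, $\phi_i/M_1$ is the mean of the $\Ocal(1)$-bounded variable $kD_i(A)$, where $k$ is distributed as $|B|$ and $A$ is a uniform $k$-subset of $[n]\setminus\{i\}$. The entries of $K$ are means of bounded variables too. Use $\Ocal(n^6(L+\log n))$ samples for each $\phi_i$ and for $K$, and solve each inner problem to sufficiently small inverse-polynomial distance. By Hoeffding's inequality, with probability at least $1-\delta$ this estimates all entries of $\phi/M_1$ and $K$ to within $n^{-3}/10$. The estimate of $K$ is always positive semidefinite.

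Since $\tau\geq\sigma/\sqrt n\geq M_1n^{-3/2}$, on this event the exact and approximate Gaussians satisfy $a,b\leq1/(10n)\leq\epsilon/(10L)$, in either order. The exact and Monte Carlo outputs on any dataset are thus $(\epsilon,2\delta)$-close. Chaining three comparisons shows that the Monte Carlo version is $(3\epsilon,20\delta)$-JDP, and rescaling $\epsilon,\delta$ changes only constants. Sampling adds $\Ocal(M_1n^{-3})$ to the error. The cost is polynomial because $L\leq\sqrt n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $p=\lfloor n/4\rfloor$ and $n'=n-2p$. We use the fingerprinting bound in the following form, proved in Appendix~\ref{app:fp}.

\begin{lemma}\label{lem:fp}
Let $\delta\leq n^{-4}$. For every $(\epsilon,\delta)$-DP estimate $\hat T$ of the sum $T$ of $\bx_1,\dots,\bx_{n'}\in\{\pm1\}^p$, there is an input on which $\frac1p\E\norm{\hat T-T}_1\gtrsim\sqrt{nL}/\epsilon$.
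\end{lemma}

Our datasets have $n'$ \emph{secret} records, the $j$'th of which encodes $\bx_j$. For each $l\in[p]$ they also have a pair $i,i'$ of fixed \emph{probe} records. For such a pair, let
\[
\Gamma_k:=\mathop{\E}_{B\subseteq[n]\setminus\{i,i'\},\,|B|=k}\big[U(B\cup\{i\})-U(B\cup\{i'\})\big]~,\qquad0\leq k\leq n-2~.
\]
Match each coalition in the definition of $\phi_i$ with the coalition for $\phi_{i'}$ obtained by exchanging $i$ and $i'$. Separating the coalitions that contain $i'$ from those that do not, we get
\[
\phi_i-\phi_{i'}=\sum_{k=1}^{n-1}\pi_k\Big[\Big(1-\frac k{n-1}\Big)\Gamma_k+\frac k{n-1}\Gamma_{k-1}\Big]~,
\]
where $\Gamma_{n-1}$ has coefficient zero. In both instances below, $\Gamma_0=0$ and $\Gamma_k=\gamma_kT_l$ for positive numbers $\gamma_k$ that depend on neither $l$ nor the secrets. Thus $\phi_i-\phi_{i'}=\bar\gamma T_l$ for a known $\bar\gamma>0$. JDP implies that the outputs of the probes are together DP with respect to the secrets. We may therefore apply Lemma~\ref{lem:fp} to $\hat T_l=(\hat\phi_i-\hat\phi_{i'})/\bar\gamma$, and conclude that on some dataset
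\begin{equation}\label{eq:red}
\frac1n\sum_{i=1}^n\E|\hat\phi_i-\phi_i|\gtrsim\bar\gamma\cdot\frac{\sqrt{nL}}\epsilon~.
\end{equation}
Both instances use $f(\by)=\frac12\norm\by^2$.

\paragraph{The first term.}
Let $d=p$ and $g(\by;\bb)=\frac12\norm{\by-\bb}^2$. Secret $j$ holds $\bb_j=\bx_j/\sqrt p$, and the $l$'th pair of probes holds $\bb_i=-\be_l$, $\bb_{i'}=\be_l$. A coalition's minimizer is its mean, so
\[
U(B\cup\{i\})-U(B\cup\{i'\})=\frac2{(k+1)^2}\sum_{j\in B}\inner{\be_l,\bb_j}~.
\]
The other probes are orthogonal to $\be_l$. Hence $\gamma_k=\frac{2k}{(n-2)(k+1)^2\sqrt p}\gtrsim\frac1{kn^{3/2}}$, and $\bar\gamma\gtrsim M_1/n^{3/2}$. By (\ref{eq:red}), the average error is $\Omega(M_1\sqrt L/\epsilon n)$.

\paragraph{The second term.}
Index the coordinates of $\by$ by pairs $(j,\bx)\in[n']\times\{\pm1\}^p$. The losses of secret $j$ and of the $l$'th pair of probes are
\[
g_j(\by)=\norm\by^2-y_{(j,\bx_j)}~,\qquad g_i(\by)=\frac12\sum_{(j,\bx)}(2+x_l)y_{(j,\bx)}^2~,\qquad g_{i'}(\by)=\frac12\sum_{(j,\bx)}(2-x_l)y_{(j,\bx)}^2~.
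\]
All Hessians are diagonal, with entries in $\{1,2,3\}$. Let $H_{A,j}$ be the sum over the records in $A$ of their Hessian entries at $(j,\bx_j)$. The minimizer $\by_A$ equals $1/H_{A,j}$ at $(j,\bx_j)$ for each secret $j\in A$, and vanishes elsewhere. So $U(A)=-\frac12\sum_{\text{secret }j\in A}H_{A,j}^{-2}$, and
\[
U(B\cup\{i\})-U(B\cup\{i'\})=\sum_{\text{secret }j\in B}x_{jl}\,\psi(H_{B,j})~,\qquad\psi(H):=\frac{(H+1)^{-2}-(H+3)^{-2}}2\geq\frac2{(H+3)^3}~.
\]
Among the records other than $i,i',j$, exactly $p-1$ have entry $1$ at $(j,\bx_j)$, exactly $p-1$ have entry $3$, and the rest have entry $2$. The law of $H_{B,j}$ given $j\in B$ thus depends on none of $j$, $l$ and the secrets. Since $H_{B,j}\leq3k$,
\[
\gamma_k=\frac k{n-2}\E[\psi(H_{B,j})\mid j\in B]\gtrsim\frac1{nk^2}~,\qquad\bar\gamma\gtrsim\frac{M_2}n~.
\]
By (\ref{eq:red}), the average error is $\Omega(M_2\sqrt L/\epsilon\sqrt n)$. Taking the harder of the two instances proves the theorem. \qed

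\begin{proof}[Proof of the last claim in Remark~\ref{rem:dim}]
Let $R$ be a Hadamard matrix of order $m\in(p/2,p]$. For $j\leq m$, let $\bx_j$ be a uniform sign $\omega_j$ times the $j$'th row of $R$, padded with ones. Fix the other secrets. Only $2n$ or fewer coordinates $(j,\bx)$ can now occur, and we discard the rest. Up to a known shift, $(T_l)_{l\leq m}=R^\top\omega$. Multiplying by $R/m$ yields a DP estimate of $\omega$ with $\norm{\hat\omega-\omega}^2=\frac1m\sum_{l\leq m}(\hat T_l-T_l)^2$. Any DP guess of $\omega_j$ is wrong with probability at least $(1-\delta)/(1+e^\epsilon)\geq1/5$. Hence $\E(\hat T_l-T_l)^2\geq m/5$ for some $l$, and the error is $\Omega(\bar\gamma\sqrt n)=\Omega(M_2/\sqrt n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bill}}

\paragraph{Upper bound.}
Publish $\hat\bz+\zeta$, with $\hat\bz,\zeta$ as in the proof of Theorem~\ref{thm:main}. This message is DP by Lemma~\ref{lem:gauss} with $b=0$. Contributor $i$ computes $q_i^\lambda(\hat\bz+\zeta)$, clips it to an interval of length $\Ocal(1)$ known to contain $q_i^\lambda(\hat\bz)$, and divides by $n$. The clipped value differs from $q_i^\lambda(\hat\bz)$ by at most $|\inner{\nabla q_i^\lambda(\hat\bz),\zeta}|+\Ocal(\norm\zeta^2)$. This follows from Lemma~\ref{lem:pen} when $\norm\zeta\leq1$, and from clipping otherwise. The error is therefore $\Ocal(\frac1n\min\{1,\sigma+d\sigma^2\})$, and $\sigma\lesssim d\sigma^2$ for $d\geq\epsilon n$.

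\medskip
For the lower bound, we first show that a private message carries little information about a high-dimensional mean.

\begin{lemma}\label{lem:mi}
Let $\theta\sim\Ncal(\bzero,I_{d_0})$, and given $\theta$, let $\bx_1,\dots,\bx_m$ be independent draws from $\Ncal(\theta,I_{d_0})$, where $m\leq n$. If $W$ is an $(\epsilon,\delta)$-DP function of these draws and $\delta\leq n^{-4}$, then $I(\theta;W)\leq2\epsilon^2m^2+3d_0/\sqrt n$.
\end{lemma}

\begin{proof}
Relative to its law at $\theta=\bzero$, the message has density $\rho_\theta(W)=\E_{\bzero}[\exp(\inner{\theta,\sum_j\bx_j}-m\norm\theta^2/2)\mid W]$. Fix $\theta$. Differentiating gives
\[
\bv(W):=\nabla_\theta\log\rho_\theta(W)=\E_\theta\Big[\sum_j(\bx_j-\theta)\,\Big|\,W\Big]~.
\]
Thus $\mathcal I:=\E_\theta\norm{\bv(W)}^2$ equals $\sum_j\E Z_j$, where $Z_j:=\inner{\bv(W),\bx_j-\theta}$. Define $Z_j'$ in the same way, but with $W$ computed from an independent copy of $\bx_j$. Then $\E Z'_j=0$ and $\E Z_j'^2=\mathcal I\leq md_0$. Jensen's inequality gives $\E\norm\bv^4\leq3m^2d_0^2$, and $\E\norm{\bx_j-\theta}^4\leq3d_0^2$, so $\E Z_j^2\leq3md_0^2$ by Cauchy--Schwarz.

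The laws of $Z_j,Z_j'$ are $(\epsilon,\delta)$-close. Their densities $u,u'$ with respect to a common measure satisfy
\[
|u-u'|\leq(e^\epsilon-1)u'+(u-e^\epsilon u')_++(u'-e^\epsilon u)_+~.
\]
The last two terms have mass at most $\delta$ each, and are bounded by $u$ and $u'$ respectively. By Cauchy--Schwarz again,
\[
\E Z_j\leq2\epsilon\,\E|Z'_j|+\sqrt{\delta\,\E Z_j^2}+\sqrt{\delta\,\E Z_j'^2}\leq2\epsilon\sqrt{\mathcal I}+3d_0\sqrt{m\delta}~.
\]
Summing over $j$ gives $\mathcal I\leq2\epsilon m\sqrt{\mathcal I}+3d_0/\sqrt n$, and hence $\mathcal I\leq4\epsilon^2m^2+6d_0/\sqrt n$ for every $\theta$.

The log-Sobolev inequality of \citet{gross} states that $\mathrm{KL}(Q\|\gamma)\leq\frac12\E_Q\norm{\nabla\log\frac{dQ}{d\gamma}}^2$ when $\gamma$ is the standard Gaussian. Applying it to the posterior of $\theta$ and averaging over $W$ gives $I(\theta;W)\leq\frac12\E\,\mathcal I$.
\end{proof}

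\paragraph{The instance.}
Write $\by=(t,\bv)\in\reals\times\reals^{d_0}$ with $d_0=d-1$, and let $f(\by)=t$. Set
\[
m=\min\Big\{n-1,\Big\lfloor\frac{\sqrt{d_0}}{200\epsilon}\Big\rfloor\Big\}~,\qquad r=\frac m{10n}~,\qquad N=\lceil e^{d_0/64}\rceil~.
\]
By (\ref{eq:regime}), $d\geq\epsilon n\geq\sqrt n$, so $m\geq400$ for large $n$. Draw independently a codebook $\theta_1,\dots,\theta_N\sim\Ncal(\bzero,I_{d_0})$, uniform signs $\omega_1,\dots,\omega_N$ and a uniform index $a^*\in[N]$. Then draw $\bx_1,\dots,\bx_m\sim\Ncal(\theta_{a^*},I_{d_0})$.

Record $j<n$ has loss $\frac12\norm{\by-(0,\bb_j)}^2$. Here $\bb_j$ is the projection of $\bx_j/(2\sqrt{d_0})$ onto the unit ball for $j\leq m$, and $\bb_j=\bzero$ otherwise. For the last record, fix a smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$, and let $\Psi(\by):=t\,\chi(\norm\by^2)$. With centers $\bc_a:=(0,m\theta_a/(2n\sqrt{d_0}))$, define
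\[
g_n(\by)=\frac12\norm\by^2+c_0r^3\sum_{a=1}^N\omega_a\Psi\Big(\frac{\by-\bc_a}r\Big)
\]
if the centers are pairwise at least $5r$ apart, and $g_n(\by)=\frac12\norm\by^2$ otherwise. The bumps have disjoint supports, and the first three derivatives of $\Psi$ are bounded independently of $d$. Assumption~\ref{ass:1} therefore holds with $\mu=\frac12,\,\ell=3$ for a small absolute constant $c_0\in(0,1)$.

Let $\mathcal G$ be the event that all codewords are pairwise at least $\sqrt{d_0}$ apart, that $\norm{\bx_j}\leq2\sqrt{d_0}$ for all $j$, and that $\norm{\sum_j(\bx_j-\theta_{a^*})}\leq2\sqrt{md_0}$. Chi-square tail bounds give $\Pr[\mathcal G^c]\leq N^2e^{-d_0/16}+(m+1)e^{-\Omega(d_0)}\leq0.05$.

On $\mathcal G$, the centers are at least $5r$ apart, and $(0,\frac1n\sum_j\bb_j)$ is within $\sqrt m/n\leq r/2$ of $\bc_{a^*}$. Within distance $r$ of this center, the perturbation in $g_n$ equals $c_0r^2\omega_{a^*}t$. The point $(-c_0r^2\omega_{a^*}/n,\,\frac1n\sum_j\bb_j)$ is thus stationary for the full training loss, and so is its minimizer. Without record $n$, the minimizer has $t=0$. Hence
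\begin{equation}\label{eq:sign}
\phi_n^\loo=\frac{c_0r^2}n\,\omega_{a^*}\qquad\text{on }\mathcal G~.
\end{equation}

\paragraph{The sign cannot be decoded.}
Let $W_0$ be the message produced when $g_n$ is replaced by $\frac12\norm\by^2$. It depends on the codebook and $a^*$ only through $\theta_{a^*}$. By Fano's inequality and Lemma~\ref{lem:mi}, the posterior $\eta$ of $a^*$ given the codebook and $W_0$ satisfies, for large $n$,
\[
\E\max_a\eta_a\leq\frac{I(\theta_{a^*};W_0)+\log2}{\log N}\leq64\Big(\frac2{200^2}+\frac3{\sqrt n}+\frac1{d_0}\Big)\leq0.01~.
\]
The signs are independent of the codebook, $a^*$ and $W_0$. So any guess of $\omega_{a^*}$ from $W_0$, the codebook and the signs succeeds with probability at most
\[
\frac12+\frac12\E\Big|\sum_a\eta_a\omega_a\Big|\leq\frac12+\frac12\Big(\E\sum_a\eta_a^2\Big)^{1/2}\leq0.55~.
\]
If contributor $n$ is given $W_0$, then with probability at least $0.4$ the event $\mathcal G$ holds and $\omega_{a^*}\hat\phi_n\leq0$. Conditionally on all the draws defining the instance, the true message is $(\epsilon,\delta)$-close to $W_0$. Under the true message, the same event therefore has probability at least $(0.4-\delta)/e\geq0.1$. By (\ref{eq:sign}), the error on some dataset is $\Omega(r^2/n)$, and $r^2\asymp\min\{1,d/(\epsilon n)^2\}$. \qed

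\section{Discussion}

We determined the dimension-free cost of joint privacy for influence scores and for every semivalue, in smooth strongly-convex learning. When large coalitions dominate, all $n$ contributors can be served with the error that the Gaussian mechanism incurs for one. In high dimension, this requires computing the scores from a hidden state.

Several questions remain. We did not optimize the dependence on $\ell$ and $\mu$, and our rates are tight only for $n\geq L^2/\epsilon^2$. For smaller $\epsilon$, the isotropic noise in Algorithm~\ref{alg:main} becomes the larger term, and we do not know whether it is needed. The general semivalue algorithm also has a high polynomial cost, in contrast to the two trained models that suffice for leave-one-out and Banzhaf values.

The lower bound $M_2/\sqrt n$ uses records whose Hessians differ in many directions. It may be avoidable for generalized linear models, where each record contributes a rank-one Hessian. Finally, Proposition~\ref{prop:lin} needs only a stable state and smooth scores. It would be interesting to find nonconvex training procedures that provide both.

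\appendix

\section{Comparing Gaussians}\label{app:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
After an affine change of variables, the distributions are $\Ncal(\bzero,I)$ and $\Ncal(\bu,I+\mathrm{diag}(\be))$, where $\norm\bu=a$ and $\norm\be=b\leq1/2$. At $\bx\sim\Ncal(\bzero,I)$, the logarithm of their density ratio is
\[
\sum_rc_r(x_r^2-1)-\sum_r\frac{u_rx_r}{1+e_r}+\frac12\sum_r\Big(\log(1+e_r)-\frac{e_r}{1+e_r}+\frac{u_r^2}{1+e_r}\Big)~,\qquad c_r:=-\frac{e_r}{2(1+e_r)}~.
\]
The last term is at most $b^2+a^2$. The middle term is a centered Gaussian with standard deviation at most $2a$, so it exceeds $3a\sqrt L$ with probability at most $e^{-L}$. For the first term, $|c_r|\leq|e_r|$, and $\log\E e^{tc_r(x_r^2-1)}\leq t^2c_r^2/(1-2tb)$ for $0\leq t<1/(2b)$. By Bernstein's inequality, it exceeds $2b\sqrt L+2bL$ with probability at most $e^{-L}$. Outside an event of probability $2e^{-L}=\delta$, the log-ratio is thus at most $4a\sqrt L+5bL\leq\epsilon$.
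\end{proof}

\section{The fingerprinting bound}\label{app:fp}

The following argument is due to \citet{su} and \citet{bsu}. We include it to verify the bound in our parameter range.

\begin{proof}[Proof of Lemma~\ref{lem:fp}]
Let $r=\lfloor L/(2\epsilon)\rfloor$ and $m=\lfloor\frac18\sqrt{p/L}\rfloor$. Since $4\log n\leq L\leq\epsilon\sqrt n$, for large $n$ both are positive, $rm\leq n'$, and $rm\asymp\sqrt{nL}/\epsilon$. Suppose that $\frac1p\E\norm{\hat T-T}_1\leq rm/6$ on every input.

Given $\bx_1,\dots,\bx_m$ with mean $\bar\bx$, repeat each $r$ times, pad with fixed vectors, and run $\hat T$. Subtract the padding, divide by $rm$ and clip to $[-1,1]^p$. The result $h$ satisfies $\E\norm{h-\bar\bx}_1\leq p/6$. By group privacy it is $(r\epsilon,re^{r\epsilon}\delta)$-DP, where $e^{r\epsilon}\leq\sqrt{2/\delta}$.

Draw $\theta$ uniformly from $[-1,1]^p$, and given $\theta$, draw the entries $x_{jl}\in\{\pm1\}$ independently with means $\theta_l$. Differentiating $G_l(\theta_l):=\E[h_l\mid\theta_l]$ gives $(1-\theta_l^2)G_l'(\theta_l)=\E[h_l\sum_j(x_{jl}-\theta_l)\mid\theta_l]$. Integrating by parts,
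\[
\E\Big[h_l\sum_j(x_{jl}-\theta_l)\Big]=2\E[\theta_lh_l]\geq\frac23-2\E|h_l-\bar x_l|~.
\]
So $Z_j:=\inner{h,\bx_j-\theta}$ satisfies $\sum_j\E Z_j\geq p/3$.

If $h$ is instead computed from an independent copy of $\bx_j$, Hoeffding's inequality shows that this inner product exceeds $\sqrt{2pL}$ with probability at most $e^{-L}=\delta/2$. By privacy, $\Pr[Z_j>\sqrt{2pL}]\leq\sqrt{2/\delta}\,(\delta/2+r\delta)\leq3r\sqrt\delta$. Since $Z_j\leq2p$, we conclude that
\[
\frac p3\leq m\sqrt{2pL}+6prm\sqrt\delta\leq\frac{\sqrt2}8p+\frac{6p}n~,
\]
which is false for large $n$.
\end{proof}

\end{document}
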